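# How Many Latent Subspaces Does General Domain Adaptation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based domain adaptation depends on which latent variables the representation keeps apart. Ng et al. (2025) argued that the label's Markov blanket is too coarse as a single subspace, and proposed three subspaces: parents, children, and spouses. We determine how far this proposal extends to arbitrary latent graphs, when the children's mechanisms undergo low-dimensional changes and all other mechanisms change freely. On a Markov blanket, the three subspaces determine the target posterior exactly when no spouse descends from the label. In general, no fixed number suffices. If each latent variable has at most $\Delta$ latent parents, the number of subspaces needed in the worst case lies between $2^\Delta$ and $9\Delta^2 2^\Delta$. The lower bound holds even when the graph is known. Since its examples with scalar variables are unfaithful, we also construct faithful models, satisfying the sufficient-change conditions of Ng et al., that need exactly $r$ subspaces for any even $r$. With fewer subspaces, no method beats random guessing in the worst case.

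## 1 Introduction

In multi-source domain adaptation, a learner observes the joint distribution of features $X$ and label $Y$ in several source domains, and only the distribution of $X$ in a target domain $\tau$. These observations do not determine $P^\tau(Y\mid X)$ unless the domains are related.

A causal model offers a way to relate them. If $Y$ causes $X$, one may assume that the class-conditional distributions vary in a low-dimensional family, learn that family from the sources, and locate the target within it (Stojanov et al., 2019). For data such as images, the causal variables are latent and can often be recovered only in blocks, each up to an invertible transformation. It then matters which blocks are needed.

Ng et al. (2025) identify the target distribution from three blocks, namely the label's parents, children, and spouses. Their model allows any latent directed acyclic graph (DAG). Their proof, however, uses the relations
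$$Z_{\rm ch}\perp Z_{\rm pa}\mid Y,Z_{\rm sps}\qquad\text{and}\qquad Y\perp Z_{\rm sps}\mid Z_{\rm pa}.\tag{1}$$
The second relation fails when one child of the label influences another through a third variable. For example, a disease causes a symptom, the symptom prompts a treatment, and the treatment affects a later symptom. The treatment is a spouse of the disease, and its mechanism may well differ between hospitals.

In this work, we ask how many subspaces a representation must separate for an arbitrary latent DAG. The answer is $2^{\Delta+O(\log\Delta)}$, where $\Delta$ bounds the number of latent parents of a latent variable. The obstruction is a pair of blocks, one of children and one of spouses, with edges in both directions. A dependence between these blocks can be attributed to the mechanism of either one, and the two attributions can match the target to different sources. Conversely, we prove that the target is identifiable when no two blocks are joined in both directions, even if there are longer cycles. This turns the count into a coloring problem governed by Schütte's problem on tournaments. Finally, we show that the number remains unbounded under faithfulness and the sufficient-change conditions of Ng et al.

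## 2 Related Works

### 2.1 Domain Adaptation

Ben-David et al. (2010) proved impossibility results for adaptation under general similarity assumptions. Zhang et al. (2020) treat adaptation as inference in a graphical model over observed variables. Kong et al. (2022), Li et al. (2023), and Ng et al. (2025) work with latent variables, and each use a fixed number of subspaces. We know of no earlier bound on how that number must grow with the graph.

Under label shift, the target prior can be estimated by maximum likelihood (Saerens et al., 2002), and invariance of the class-conditional density ratios is enough for this (Tasche, 2017). Sparse joint shift lets some features shift together with the label (Chen et al., 2022; Tasche, 2023). Our Lemma 2 and Proposition 1 adapt the likelihood idea to causal mechanisms.

### 2.2 Blocks of Causal Variables

Multiple distributions identify latent variables up to mixing with certain neighbors (Zhang et al., 2024), or up to blocks (Acartürk et al., 2026). We take the blocks as given and ask which ones suffice.

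Causal effects between clusters of observed variables have been studied for acyclic cluster graphs (Anand et al., 2023) and for cyclic ones (Ferreira & Assaad, 2025; Yvernes et al., 2025). Ferreira and Assaad already note that a two-cycle obstructs the identification of causal effects. Their criterion also excludes longer cycles, whereas our Lemma 1 shows that these are harmless when there are no two-cycles and no confounding. In our problem, moreover, the coordinates inside each block are unknown and the target label is hidden.

Our counting arguments borrow from Erdős (1963) on Schütte's problem, and from the use of random tournaments in oriented coloring by Kostochka et al. (1997).

## 3 A Generative Model with Partitioned Representations

We use the generative process of Ng et al. (2025). The features are $X=g(Z)$, where $Z\in\mathbb R^n$ and $g$ is a diffeomorphism onto its image. The label takes values in $[C]$, with $C\ge2$. In every domain $u\in\{1,\dots,M,\tau\}$, the law of $(Z,Y)$ factorizes over the same DAG $\mathcal G$, with positive and continuous conditional densities.

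We write $Z_{\rm pa}$ and $Z_{\rm ch}$ for the parents and children of $Y$. The remaining latent parents of the children are the spouses $Z_{\rm sps}$, and the three groups form the Markov blanket $Z_{\rm mb}$. Grouping the mechanisms gives
$$p^u(z,y)=\pi^u_y(z_{\rm pa})\,K^u_y(z)\,R^u(z).\tag{2}$$
Here $\pi^u$ is the label's mechanism, $K^u_y$ is the product of the children's mechanisms, and $R^u$ is the product of all the others. We call $K_y^u$ the *child kernel*. It is a density in $z_{\rm ch}$ for each value of the other coordinates, as in the g-formula of Robins (1986).

The target factors $\pi^\tau$ and $R^\tau$ are unrestricted. A model is *admissible* if its child kernels satisfy two assumptions.

**Assumption 1 (Low-dimensional changes).** For each $y$, we have $K^\tau_y=\sum_{u=1}^M\alpha_{uy}K^u_y$ for real weights with $\sum_u\alpha_{uy}=1$.

**Assumption 2 (Linear independence).** For each value of the non-child coordinates, the $C$ spaces $\operatorname{span}\{K^u_y:u\in[M]\}$ of functions of $z_{\rm ch}$ form a direct sum.

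If the relations (1) hold as d-separations, then $K_y^u=P^u(Z_{\rm ch}\mid Y=y,Z_{\rm sps})$. Our assumptions are then the linear versions of Assumptions 4 and 5 of Ng et al. For other DAGs, this conditional distribution can also involve the mechanisms of non-children. We constrain $K$ so that those mechanisms remain free.

A representation is described by a partition $\Pi$ of $[n]$ into blocks. The *role* of a variable is parent, child, or other. The partition is *pure* if each block has a single role. Its *block graph* has an arc $A\to B$ between distinct blocks whenever an edge of $\mathcal G$ leads from $A$ to $B$. A *two-cycle* is a pair of arcs $A\to B\to A$.

**Definition 1 (Sufficient partition).** Two models are *$\Pi$-indistinguishable* if:

1. they have the same source laws of $(X,Y)$ and the same target law of $X$;
2. for every block $B$, the representation $\hat Z_B$ of the second model is a diffeomorphic transformation of $Z_B$;
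3. they have the same roles and the same block graph.

The partition is *sufficient* for $\mathcal G$ if two admissible $\Pi$-indistinguishable models, the first with DAG $\mathcal G$, always have the same $P^\tau(Y\mid X)$. We write $s(\mathcal G)$ for the smallest number of blocks in a sufficient partition.

Thus the learner receives the exact distributions, the subspaces, the roles, and the block graph. In all our lower bounds, the competing models even have the same DAG. Faithfulness is imposed only where stated.

## 4 Identifiability Theory

Section 4.1 gives conditions under which a partition is or is not sufficient. Section 4.2 uses them to count subspaces. Section 4.3 adds the remaining assumptions of Ng et al.

### 4.1 Identifiability of the Target Distribution from a Partition

An acyclic block graph would let the learner read off each block's mechanism as a conditional distribution. Acyclicity is expensive, however. On a directed path that alternates between children and non-children, a pure partition with an acyclic block graph must consist of singletons. A weaker condition is enough.

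**Theorem 1 (Sufficiency without two-cycles).** *Every pure partition whose block graph has no two-cycle is sufficient.*

The proof is in Appendix A. For the alternating path, grouping the variables by their position modulo four gives a sufficient partition, whatever the length. The next result is a converse for the two-cycles that join children to non-children.

**Theorem 2 (Failure under a two-cycle).** *Suppose that $Y$ has at least two children. Let $\Pi$ be a pure partition in which a child block and a non-child block form a two-cycle. For every $\varepsilon>0$, there are two admissible $\Pi$-indistinguishable models with DAG $\mathcal G$ and two source domains such that:*

1. *each has target Bayes error below $\varepsilon$;*
2. *every classifier has target error at least $1/2$ in one of them.*

This gives the exact scope of the three-subspace proposal.

**Corollary 1 (Parents, children, and spouses).** *If $Z=Z_{\rm mb}$, the partition into parents, children, and spouses is sufficient if and only if no spouse is a descendant of $Y$.*

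So the first relation in (1) can be dropped, and the second cannot. The failure comes from having to find out how the children's mechanisms changed. When they are known not to change, much less is needed.

**Proposition 1 (Invariant children).** *Consider two admissible models, with arbitrary DAGs, that have the same source laws and the same target law of $X$. Suppose that $\hat Z_{\rm pa}$ is a diffeomorphic transformation of $Z_{\rm pa}$, and that in each model the target has the child kernel of source $1$. Then the models have the same target posterior.*

These three results are proved in Appendix B.

### 4.2 The Number of Subspaces

The *latent in-degree* of $\mathcal G$ is the largest number of latent parents of a latent variable. It places no restriction on the number of parents or children of $Y$. Our main result shows that it controls the number of subspaces.

**Theorem 3 (Number of subspaces).** *For every $\Delta\ge1$ and $C\ge2$,*
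$$2^\Delta\ \le\ \max\{s(\mathcal G):\mathcal G\text{ has latent in-degree at most }\Delta\}\ \le\ 9\Delta^22^\Delta .$$
*The lower bound holds for a DAG with $Z=Z_{\rm mb}$, on which every partition with fewer than $2^\Delta$ blocks fails as in Theorem 2. If each latent variable is allowed to be two-dimensional, both models in this failure can be taken faithful.*

The proof is in Appendix C. The upper bound does not depend on the number of latent variables, the depth of the DAG, or the number of classes. The lower bound covers every way of grouping the variables, including groupings chosen with full knowledge of the DAG.

### 4.3 Lower Bound under Faithfulness and Sufficient Changes

With scalar variables, the models in Theorem 2 leave most edges inactive. One might therefore hope that the other assumptions of Ng et al. restore a bounded number of subspaces. Besides faithfulness, these are their Assumptions 1–3:

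- **(N1)** For each $(z,y)$, list the derivatives $\partial_i\log p^u$, $\partial_i^2\log p^u$, and $\partial_i\partial_j\log p^u$, the last for latent pairs adjacent in the moral graph. As $u$ ranges over the sources, these vectors affinely span their ambient space.
- **(N2)** For each $z$, the gradients in $z_{\rm mb}$ of $\log p^u(z,y)-\log p^u(z,1)$ span their ambient space as the source $u$ and the class $y$ vary.
- **(N3)** In the moral graph, a latent variable adjacent to a blanket variable and to all of its other neighbors belongs to the same group (parents, children, or spouses).

For even $r\ge2$, let $\mathcal G_r$ have ordered layers $L_1,\dots,L_r$ of $r$ scalar variables each, followed by one variable $Z_*$. Every latent variable is a parent of all later ones. The label is a root, and its children are $Z_*$ and the even layers. The odd layers are its spouses.

Let $\mathcal G_r^+$ have two more variables, both sinks. The parents of one are all the children of $Y$, and the parents of the other are all the spouses.

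**Theorem 4 (Faithful lower bound).** *We have $s(\mathcal G_r)=r$. For every $\varepsilon>0$ and every partition $\Pi$ with fewer than $r$ blocks, there are $C$ admissible, pairwise $\Pi$-indistinguishable models with DAG $\mathcal G_r$ such that:*

1. *each is faithful in every domain and satisfies (N1) and (N2);*
2. *each has target Bayes error below $\varepsilon$;*
3. *every classifier has target error at least $1-1/C$ in one of them.*

*The same conclusions, together with (N3), hold for $\mathcal G_r^+$ and every pure partition in which fewer than $r$ blocks meet the Markov blanket.*

The proof is in Appendix D. It uses only linear mixing and Gaussian class-conditional distributions. Already on $\mathcal G_4^+$, which has 19 latent variables, the partition of Ng et al. guarantees nothing beyond random guessing.

## 5 Conclusion

The partition into parents, children, and spouses supports adaptation on a Markov blanket exactly when no spouse descends from the label. For arbitrary DAGs of latent in-degree $\Delta$, the number of subspaces needed is $2^{\Delta+O(\log\Delta)}$. Our upper bound shows that a sufficient partition exists, but does not show how to learn it. For faithful scalar models, Theorem 4 gives a lower bound of order $\sqrt\Delta$, and we do not know whether the true growth in that class is polynomial or exponential.

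# Supplementary Material

## A Proof of Theorem 1

Lemma 1 recovers the child kernels in the sources. Lemma 2 then handles the target, where the label is hidden.

### A.1 Uniqueness of the Block Mechanisms

Let $Q$ be a digraph whose vertices $B$ carry Euclidean variables $z_B$. A family $(k_B)$ is a *system* on $Q$ if it has the following form after some diffeomorphic change of coordinates inside each block. The scalar coordinates are totally ordered, and $k_B=\prod_{i\in B}p_i$. Here $p_i$ is a positive continuous density for $z_i$, given the earlier coordinates in $B$ and in its in-neighbors. Under a change of coordinates, $k_B$ is multiplied by the Jacobian of block $B$ only.

Systems have three properties.

- **(P1)** For every set $\mathcal N$ of blocks, $\prod_{A\in\mathcal N}k_A$ integrates to one over those blocks. To see this, integrate their coordinates in reverse order.
- **(P2)** Fixing the blocks outside $\mathcal N$ leaves a system on the subgraph induced by $\mathcal N$.
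- **(P3)** Suppose we append new coordinates to the blocks, each with a conditional density that depends only on preceding coordinates of its block and its in-neighbors. The result is a system, with the new coordinates last in the order.

**Lemma 1.** *If $Q$ has no two-cycle, two systems $k,\hat k$ on $Q$ with $\prod_Bk_B=\prod_B\hat k_B$ are equal.*

*Proof.* We use induction on the number of blocks, for all block dimensions at once. The case of at most one block is trivial.

Work in the coordinates $z_1,\dots,z_n$ and the order belonging to $k$, and put
$$f_A^j=\hat k_A\Big/\prod_{i\in A,\ i>j}p_i .$$
This function involves only $A$ and its in-neighbors, and
$$\prod_Af_A^j=\prod_{i\le j}p_i.\tag{3}$$
We show, for $j=n,n-1,\dots,0$, that every $f_A^j$ depends only on $z_1,\dots,z_j$. This is clear for $j=n$. Assume it for $j$, and omit the superscript.

Let $B$ be the block containing $j$, and let $\mathcal N$ be the set of its out-neighbors. The only factors in (3) that can involve $z_j$ are $p_j$, $f_B$, and the $f_A$ with $A\in\mathcal N$. Hence
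$$\frac{f_B}{p_j}\prod_{A\in\mathcal N}f_A\tag{4}$$
does not depend on $z_j$.

Split the coordinates of the blocks in $\mathcal N$ into those before $j$, denoted $x$, and those after $j$, denoted $t$. Apply (P1) to $\hat k$ and integrate out $t$ first. This gives $\int\prod_{A\in\mathcal N}f_A\,dx=1$. Since there is no two-cycle, $f_B/p_j$ does not involve $x$. Integrating (4) over $x$ therefore shows that $f_B/p_j=f_B^{j-1}$ does not depend on $z_j$. By (4), neither does $\prod_{A\in\mathcal N}f_A$.

We must pass from this product to its factors. Fix two values $w,w'$ of the blocks outside $\mathcal N$ that differ only in $z_j$. Write $\ell_A(t\mid x,w)=\prod_{i\in A,\,i>j}p_i$, and add a second copy $t'$ of the coordinates $t$ to the blocks. Consider two families indexed by $A\in\mathcal N$:
$$f_A(x,w)\,\ell_A(t\mid x,w)\,\ell_A(t'\mid x,w'),\qquad f_A(x,w')\,\ell_A(t\mid x,w)\,\ell_A(t'\mid x,w').$$
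The first is $\hat k_A(x,t,w)$ with $t'$ appended. The second is $\hat k_A(x,t',w')$ with $t$ appended. By (P2) and (P3), both are systems on $\mathcal N$. They have the same product, and $B\notin\mathcal N$, so the induction on the number of blocks shows that they are equal. Thus $f_A(x,w)=f_A(x,w')$, which completes the step from $j$ to $j-1$.

At $j=0$, each ratio $\hat k_A/k_A$ is constant. By (P1), the constant is one. ∎

### A.2 From Source Kernels to the Target Posterior

We regard the factors of the second model as functions of $z$, through $\hat z=\hat g^{-1}(g(z))$.

**Lemma 2.** *Let two admissible models have the same target law of $X$, and let $\hat Z_{\rm pa}$ be a diffeomorphic transformation of $Z_{\rm pa}$. Suppose there is a function $\rho>0$ such that $\hat K^u_y=\rho K^u_y$ for every class $y$ and every source $u$ used in Assumption 1 by either model. Then the target posteriors agree.*

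*Proof.* Define the positive functions
$$m_y=\pi^\tau_y\sum_u\alpha_{uy}K^u_y,\qquad \hat m_y=\hat\pi^\tau_y\sum_u\hat\alpha_{uy}K^u_y,$$
and let $m=\sum_ym_y$ and $\hat m=\sum_y\hat m_y$. By (2), the two posteriors are $m_y/m$ and $\hat m_y/\hat m$. The target density of $Z$ is $R^\tau m$.

For all $u$ and $y$, the product $R^\tau K^u_y$ is a density in $z$ under which the non-descendants of $Y$ have their target law. Since $\hat\pi_y^\tau$ is a function of $z_{\rm pa}$,
$$\mathbb E^\tau\Big[\frac{\hat m}{m}\Big]=\sum_{y,u}\hat\alpha_{uy}\int\hat\pi^\tau_y\,R^\tau K^u_y\,dz=\sum_y\mathbb E^\tau[\hat\pi^\tau_y]=1.$$
Replacing $K$ by $\hat K$ leaves the ratio $\hat m/m$ unchanged. The same calculation in the second model therefore gives $\mathbb E^\tau[m/\hat m]=1$.

Now $t+1/t\ge2$ for $t>0$, with equality only at $t=1$. So $m=\hat m$ almost everywhere, and everywhere by continuity. Fix the non-child coordinates. Then $m_y$ and $\hat m_y$ lie in the $y$-th space of Assumption 2, and hence $m_y=\hat m_y$. ∎

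*Proof of Theorem 1.* Take two admissible $\Pi$-indistinguishable models, a source $u$, and a class $y$. The parents form a union of blocks, so $\pi_y^u=P^u(Y=y\mid Z_{\rm pa})$ is the same in both models.

Divide (2) by $\pi^u_y$ and group the remaining mechanisms by block. The two models give two systems on the block graph with the same product, and Lemma 1 shows that they are equal. Multiplying over the child blocks gives
$$K_y^u=\hat K^u_y\,\big|\det(\partial\hat z_{\rm ch}/\partial z_{\rm ch})\big|.\tag{5}$$
The Jacobian depends on neither $u$ nor $y$, so Lemma 2 applies. ∎

## B Proofs of Theorem 2, Corollary 1, and Proposition 1

We use the fact that finitely many distinct nondegenerate Gaussian densities are linearly independent (Yakowitz & Spragins, 1968).

*Proof of Theorem 2.* Choose edges $i\to j$ and $j'\to i'$, with $i,i'$ in the child block and $j,j'$ in the other block. Choose a child $l\ne i$.

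Let $D$ be uniform on $[C]$, and let $X_l=\omega D+N(0,1)$, with $\omega$ large. Independently, let $(X_i,X_j)$ be Gaussian with mean $(\nu_i,\nu_j)$, unit variances, and correlation $1/2$. All other coordinates are independent standard Gaussians.

The first model has $Z=X$, and explains the correlation by the edge $i\to j$. The second model exchanges coordinate $i$ with $i'$ and coordinate $j$ with $j'$, and explains the correlation by the edge $j'\to i'$. In both, $X_l$ occupies the position of a child. Both models therefore factorize over $\mathcal G$, and their coordinates differ only inside blocks.

The factor for $X_i$ in the child kernel is $N(\nu_i,1)$ in the first model. In the second it is $N(\nu_i-\nu_j/2+x_j/2,\ 3/4)$. Define the domains as follows, with labels read modulo $C$.

| Domain | $(\nu_i,\nu_j)$ | Label | $\nu_i$ | $\nu_i-\nu_j/2$ |
|---|---|---|---|---|
| Source 1 | $(0,2)$ | $D$ | $0$ | $-1$ |
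| Source 2 | $(1,2)$ | $D+1$ | $1$ | $0$ |
| Target | $(0,0)$ | $D$ in the first model, $D+1$ in the second | $0$ | $0$ |

The observed distributions agree. We have $K^\tau=K^1$ and $\hat K^\tau=\hat K^2$, which gives Assumption 1. In each model, the $2C$ source kernels are Gaussians with distinct means, which gives Assumption 2.

The Bayes error tends to zero as $\omega$ grows. Every prediction differs from $D$ or from $D+1$, so the two target errors of any classifier sum to at least one. ∎

*Proof of Corollary 1.* If no spouse descends from $Y$, no arc leaves the child block. In both models, the child kernel is then the conditional density of the children given the label and all other variables. So (5) holds, and Lemma 2 applies.

Otherwise, a directed path from $Y$ to a spouse contains an edge from a child to a spouse. That spouse is a parent of a different child, and Theorem 2 applies. ∎

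*Proof of Proposition 1.* The two models have the same $\pi^1_y$. Comparing (2) for source $1$ shows that $\hat K^1_y/K^1_y$ does not depend on $y$. Apply Lemma 2 with all the weight on source $1$. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

Let $N=3\Delta^22^\Delta$. In a uniformly random tournament on $N$ vertices, the probability that some $\Delta$ vertices have no common out-neighbor is at most
$$\binom N\Delta(1-2^{-\Delta})^{N-\Delta}\le\exp\big(\Delta\ln N-\Delta(3\Delta-\tfrac12)\big)<1,$$
because $\ln N\le2.7\Delta-0.9$. Fix a tournament in which every set of at most $\Delta$ vertices has a common out-neighbor.

Visit the latent variables in topological order. Color each one with a common out-neighbor of the colors of its latent parents. Then group the variables by color and role. This gives a pure partition with at most $3N$ blocks. Every arc between blocks follows an arc of the tournament, so there is no two-cycle. By Theorem 1, the partition is sufficient.

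### C.2 Lower Bound

The label is a root. Start with a set $W_0$ consisting of one child and one spouse. Obtain $W_{t+1}$ from $W_t$ by adding:

- for each nonempty set of at most $\Delta$ children in $W_t$, a new spouse with that set as its parents;
- for each nonempty set of at most $\Delta$ spouses in $W_t$, a new child with that set as its latent parents.

Stop at $T=2^{\Delta+1}$. Finally, for each spouse in $W_T\setminus W_{T-1}$, add a child of $Y$ that has this spouse as its only latent parent. The resulting DAG has latent in-degree at most $\Delta$, and $Z=Z_{\rm mb}$.

Take a partition with $b<2^\Delta$ blocks, and split each block by role. There are now at most $b$ child blocks and at most $b$ spouse blocks. Since $2b<T$, for some $t<T$ the sets $W_t$ and $W_{t+1}$ meet the same blocks. Let $\mathcal C$ and $\mathcal S$ be the child blocks and spouse blocks among these. By construction, every nonempty set of at most $\Delta$ blocks on one side has a common out-neighbor on the other side.

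Suppose there is no two-cycle between $\mathcal C$ and $\mathcal S$. Apply the minimax theorem to the matrix $\mathbf 1\{A\to B\}$, for $A\in\mathcal C$ and $B\in\mathcal S$. One of the following holds.

- Some distribution $\mu$ on $\mathcal C$ satisfies $\mu\{A:A\to B\}\le1/2$ for every $B\in\mathcal S$.
- Some distribution $\mu$ on $\mathcal S$ satisfies $\mu\{B:A\to B\}\ge1/2$ for every $A\in\mathcal C$. Since there is no two-cycle, $\mu\{B:B\to A\}\le1/2$.

In either case, draw $\Delta$ blocks independently from $\mu$. A given block on the other side is their common out-neighbor with probability at most $2^{-\Delta}$. Some block always is, so $1\le b\,2^{-\Delta}$, a contradiction.

The refined partition thus has a two-cycle as in Theorem 2. The two resulting models are also indistinguishable for the original partition.

### C.3 Faithfulness for Two-Dimensional Variables

Suppose that $Y$ is a root. A *Gaussian model* has a uniform label and linear structural equations with Gaussian noise, in which only the children's intercepts depend on the class.

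**Lemma 3.** *If vertices $x,x'$ are d-connected given $S$, some Gaussian model makes them dependent given $S$.*

*Proof.* First treat $Y$ as a Gaussian variable entering the equations linearly. Some coefficients then make $x,x'$ dependent given $S$, because almost all linear Gaussian models are faithful (Spirtes et al., 2000). Keep these coefficients and make $Y$ uniform on $[C]$. The law of $Z$ given $Y=y$ is unchanged.

If $Y\in S$, the conditional covariance is the same nonzero constant. Otherwise, let $\gamma_x$ be the coefficient of $Y$ in $\mathbb E[x\mid S,Y]$. If one of the vertices is the label, say $x'=Y$, then $\gamma_x\ne0$ and we are done. In the remaining case,
$$\operatorname{Cov}(x,x'\mid S)=c+\gamma_x\gamma_{x'}\operatorname{Var}(Y\mid S),\qquad c=\operatorname{Cov}(x,x'\mid S,Y).$$
The Gaussian case shows that $c$ and $\gamma_x\gamma_{x'}$ are not both zero. If $c=0$, the displayed covariance is nonzero. If $c\ne0$, set the effects of the label to zero. ∎

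We also use the following principle. Consider Gaussian models depending analytically on a parameter in a connected open set. A conditional independence is an identity between marginal densities, whose values are analytic in the parameter. Hence, *if each d-connection is realized by some member of the family, almost every member is faithful.*

In the construction for Theorem 2, set $\omega=0$ and give each variable a second coordinate. Let the second coordinates follow a faithful Gaussian model on $\mathcal G$ driven by $D$, with widely separated class intercepts. Take them independent of the first coordinates, and let the second model permute only the first coordinates. The proof of Theorem 2 goes through as before, and the second coordinates realize every d-connection. ∎

## D Proof of Theorem 4

The layers, with $Z_*$ added to $L_r$, form a pure partition with an acyclic block graph. So $s(\mathcal G_r)\le r$ by Theorem 1.

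In the moral graph of $\mathcal G_r^+$, each blanket variable is adjacent to $Y$ and to the sink of its group. The sinks are not adjacent to $Y$, and neither is adjacent to the other group. This gives (N3).

We prove the lower bound for both DAGs together.

### D.1 A Family Preserved by Shears

Fewer than $r$ blocks meet the layers. So each layer $L_t$ contains a pair $\{i_t,j_t\}$ inside one block, and for some $a<b$ the pairs of $L_a$ and $L_b$ lie in the same block. For $\mathcal G_r^+$, purity implies that $a$ and $b$ have the same parity.

Rotate $(Z_{i_t},Z_{j_t})$ through an angle $\theta_t$ to obtain $(U_t,T_t)$. The *core* of $L_t$ consists of $U_t$ and the variables outside the pair. Define a family of Gaussian models as follows.

- The core of each layer is Gaussian given the earlier cores and the label, with a mean that is affine in the earlier cores. Its intercept may depend on the class only if the layer is even.
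- The vector $T=(T_1,\dots,T_r)\sim N(\nu,\Gamma)$ is independent of the cores and the label.
- The variable $Z_*$ is a linear function of the layers, plus a class intercept and Gaussian noise.
- Each sink is an affine function of its parents, plus Gaussian noise.

All coefficients, angles, and positive definite covariances are free parameters. Every member factorizes over the DAG, since each odd layer is independent of $Y$ given the earlier layers.

For $\lambda\in[C]$, let $H_\lambda$ replace $T_a$ by $T_a+\lambda T_b$. This linear map acts inside one block. For fixed angles it maps the family onto itself, changing only $\nu$, $\Gamma$, and the coefficients of $Z_*$ and the sinks. For the sinks, this uses the equal parity of $a$ and $b$.

**Lemma 4.** *Almost every member of this family is faithful.*

*Proof.* By Appendix C.3, it suffices to realize each d-connection of vertices $x,x'$ given $S$.

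Consider a subgraph in which at least one vertex of each pair $\{i_t,j_t\}$ is isolated. The family contains every Gaussian model on this subgraph: choose $\theta_t\in\{0,\pi/2\}$ so that $\pm T_t$ is the isolated variable. By Lemma 3, it is enough to find such a subgraph that retains the d-connection.

For adjacent vertices, use their edge. The exception is $\{x,x'\}=\{i_t,j_t\}$. There we take $\theta_t=\pi/4$, give $U_t$ and $T_t$ unequal variances, and make everything else independent.

Nonadjacent vertices do not share a layer. They are d-connected exactly when they are joined by a walk whose interior vertices are colliders precisely when they lie in $S$ (Shachter, 1998). All vertices of a layer $L$ have the same parents and children outside $L$. We can therefore modify the walk to use at most one vertex of $L$.

- If an endpoint lies in $L$, traverse the walk from that endpoint. Discard the part before the last visit to $L$, and replace that visit by the endpoint.
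- Otherwise, suppose $L$ meets both $S$ and its complement. Replace the stretch from the first to the last visit by one vertex of $L$. Choose it in $S$ exactly when it becomes a collider.
- Otherwise, replace each maximal run inside $L$ by one fixed vertex of $L$. If $L\subseteq S$, each run is a single collider. If $L\cap S=\varnothing$, each run has no collider, so its two outer edges do not both point inward.

These changes introduce no vertices in other layers. After treating all layers, the edges of the walk form the required subgraph. ∎

### D.2 Shifts That Preserve the Child Kernel

We draw $X$ from the family and let model $\lambda$ have the latent variables $H_\lambda X$. From now on, $T$ and the parameters refer to the coordinates of $X$.

Let $e_t^\lambda$ be the linear functional of $T$ obtained by subtracting from $(H_\lambda T)_t$ its linear regression on the earlier entries. Define
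$$V_\lambda=\{v\in\mathbb R^r:e^\lambda_t(v)=0\text{ for all even }t\}.$$
The child kernel of model $\lambda$ is the product of the conditionals of the even cores, the even entries of $H_\lambda T$, and $Z_*$. It depends on $\nu$ exactly through the intercepts $e_t^\lambda(\nu)$ with $t$ even. Thus shifting $\nu$ by $v$ preserves this kernel if and only if $v\in V_\lambda$.

**Lemma 5.** *For almost every $\Gamma$, the $r/2$-dimensional spaces $V_1,\dots,V_C$ are distinct.*

*Proof.* By analyticity, one such $\Gamma$ suffices. The spans of the odd and of the even functionals are orthogonal complements under $\Gamma$. So it is enough that one of these spans determines $\lambda$.

If $a$ and $b$ have different parity, take $\Gamma=I$. Then $e_a^\lambda=T_a+\lambda T_b$, and the other functionals of that parity are $e_t^\lambda=T_t$.

If they have the same parity, put $c=a+1$. Let $\Gamma$ be the identity except that $\Gamma_{bc}=\Gamma_{cb}=1/2$. Then
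$$e_c^\lambda=T_c-\frac{\lambda}{2(1+\lambda^2)}\,(T_a+\lambda T_b),$$
and the other functionals of that parity are $e_t^\lambda=T_t$.

In both cases, the ratio of the coefficients of $T_b$ and $T_a$ recovers $\lambda$. ∎

### D.3 The Source and Target Domains

By Lemmas 4 and 5, we can choose a member $P$ of the family that is faithful after each of the $C$ shears and has distinct spaces $V_\lambda$. We also require the class intercepts of $Z_*$ to be distinct, and so far apart that the Bayes error is below $\varepsilon$. This is a nonempty open condition. Write $D$ for the class variable of $P$.

Choose $v_u\in V_u$, for $u\in[C]$, such that
$$v_u-v_{u'}\notin V_\lambda\qquad\text{for all }u\ne u'\text{ and all }\lambda.\tag{6}$$
At least one of $V_u,V_{u'}$ is not contained in $V_\lambda$. Each condition therefore excludes only a proper subspace of $\prod_uV_u$, and such a choice exists.

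Source $u\in[C]$ is $P$ with $\nu$ shifted by $v_u$ and with label $D+u$ modulo $C$. The target of model $\lambda$ is $P$ with label $D+\lambda$. These domains are faithful, since they are translations and relabelings of $P$. In model $\lambda$, the target has the child kernel of source $\lambda$, so Assumption 1 holds.

We add further sources from the family, with the same angles, to obtain (N1) and (N2). Fix a model and a class. The log-density is a quadratic polynomial whose cross terms lie on edges of the moral graph. At each $z$, the derivatives in (N1) are linear coordinates for such polynomials modulo constants.

Varying the noise variance of $Z_*$ changes the log-density, modulo constants, by a multiple of $(z_*-\beta^\top z_L-\mu_y)^2$. Here $z_L$ lists the layers, and $\beta$ and $\mu_y$ are arbitrary. These squares span all quadratic polynomials in $z_{\rm mb}$. The sinks supply the remaining monomials in the same way. Varying one class intercept changes the gradient in (N2) by a multiple of $(-\beta,1)$, and these vectors also span.

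Finitely many additional sources thus give (N1) and (N2) for all models and classes. Spanning is an open condition, so we may perturb these sources to be faithful in all $C$ models. We may also give each of them distinct class intercepts for $Z_*$, and a noise variance for $Z_*$ shared with no other source.

It remains to check Assumption 2. Fix a model and the non-child coordinates. Each source kernel is then a Gaussian density in $z_{\rm ch}$.

- The kernels of the first $C$ sources share their slopes and variances. Their intercept vectors differ between sources by (6), and between the classes of one source at $Z_*$. Hence their means differ.
- Each additional source is distinguished from all other sources by the conditional variance of $z_*$ given the other children. Its classes are distinguished by their intercepts.

All $MC$ kernels are therefore distinct Gaussians, and so they are linearly independent.

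The $C$ models have the same DAG, the same sources, and the same target law of $X$, and their coordinates differ inside a single block. Their target labels are $D+1,\dots,D+C$. Every prediction is correct in exactly one of them, so the target errors of any classifier average to $1-1/C$. ∎
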